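# GENERALIZED SECOND-ORDER DERIVATIVES OF THE COMPLEX MONGE–AMPÈRE ENERGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a big class on a compact Kähler manifold, the equilibrium energy of a nonpluripolar compact set is shown to have a one-sided second-order expansion at every continuous weight, in every $C^2$ direction. The coefficient is the value of a linear obstacle problem. The corresponding convex function on $L^p$, $1<p<\infty$, and its conjugate, the pluricomplex energy, are twice epi-differentiable relative to every subgradient. The solution of the complex Monge–Ampère equation is differentiable at every nonpluripolar probability measure $\mu$, in directions absolutely continuous with respect to $\mu$, for convergence in $\mu$-measure modulo constants.

Second-order epi-derivatives, due to Rockafellar [24], were carried over to convex functions on reflexive Banach spaces by Do [12]. One of Do's main examples is the theorem of Mignot [23] and Haraux [18]: the projection on a polyhedric set has one-sided derivatives, given by the projection on a critical cone. It shows that the classical obstacle problem can be linearized with no knowledge of the free boundary.

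The purpose of this paper is to obtain such a theory for the complex Monge–Ampère operator. The solution of the obstacle problem is then the plurisubharmonic envelope $P(f)$ of a weight $f$, and the optimal value is the equilibrium energy $\mathcal F(f)=E(P(f))$. In $\mathbf C^n$ this is, up to normalization, the logarithm of the weighted transfinite diameter. Berman and Boucksom [3] proved that $\mathcal F$ is differentiable, its derivative being the equilibrium measure. Their theorem underlies the variational approach to the Monge–Ampère equation [4].

The second derivative is connected with fluctuations and phase transitions of determinantal point processes; see Berman [2], where a Dirichlet integral appears for perturbations supported in the bulk. In complex dimension one it is supplied by Mignot's theorem. In higher dimensions the Hessian of $E$ is degenerate and changes with the point, so the Hilbert space theory does not apply.

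In §3 we prove that, for every continuous weight $f$ on a nonpluripolar compact set and every $g$ of class $C^2$,

$$\mathcal F(f+tg)=\mathcal F(f)+t\int g\,\theta_\varphi^n-\frac{nt^2}{2}\int dh\wedge d^ch\wedge\theta_\varphi^{n-1}+o(t^2)\qquad(t\downarrow0).$$

Here $\varphi=P(f)$, and $h$ minimizes the last integral under the constraints $h\le g$ on the contact set and $h=g$ almost everywhere for the equilibrium measure $\theta_\varphi^n$. The integral and the constraints are understood by completion. The main step is to show, from the concavity of $P$, that the variation of the Hessian disappears in the limit. In §4 we obtain the second-order epi-derivatives on $L^p$.

Section 5 treats the inverse problem $\theta_\varphi^n=\mu$. For a Kähler class and a smooth positive $\mu$, Yau's solution [26] depends smoothly on $\mu$ by the implicit function theorem. For degenerate data there are stability estimates [5, 15, 20]. For the real equation of optimal transport, derivatives have been computed for smooth data [7, 14] and discrete data [19], and stability is known without regularity [9, 21]. We differentiate the solution of the complex equation at every nonpluripolar $\mu$, in the sense stated in the abstract. An example shows that a two-sided derivative need not exist off the support of $\mu$.

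Throughout, $(X,\omega)$ is a compact connected Kähler manifold of dimension $n$, $dV$ is a smooth positive volume form, and $dd^c=\frac i\pi\partial\bar\partial$. We fix a smooth closed real $(1,1)$-form $\theta$ whose class is big and has volume $1$, and write $\theta_\psi=\theta+dd^c\psi$. The abbreviation q.e. means outside a pluripolar set. The norm of a measure is its total variation.

## 1. Epi-derivatives and Monge–Ampère measures

**Definition 1.1** [12]. Let $\Phi$ be a closed proper convex function on a reflexive Banach space, let $z\in\partial\Phi(f)$, and put

$$\Delta_t(g)=\frac2{t^2}\{\Phi(f+tg)-\Phi(f)-t\langle z,g\rangle\}.$$

A function $\Psi$ is the *second-order epi-derivative* $\Phi''_{f,z}$ if, along every sequence $t\downarrow0$ and for every $g$,

$$\liminf\Delta_t(g_t)\ge\Psi(g)\quad\text{whenever }g_t\to g\text{ weakly},\tag{1.1}$$

$$\limsup\Delta_t(g_t)\le\Psi(g)\quad\text{for some }g_t\to g\text{ strongly}.\tag{1.2}$$

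If it exists for all $f$ and all $z\in\partial\Phi(f)$, then $\Phi$ is *essentially twice epi-differentiable*.

This property passes to the conjugate, with $\frac12(\Phi^*)''_{z,f}=(\frac12\Phi''_{f,z})^*$ [12, Theorem 2.5]. In a Hilbert space it implies that the proximal mapping has one-sided directional derivatives in norm at every point [12, Theorem 4.3].

All products of closed positive $(1,1)$-currents are nonpluripolar products [6]. We use three classes of functions:

- $\mathcal P$ is the set of $\theta$-psh functions with minimal singularities;
- $\mathcal E\supset\mathcal P$ is the set of $\theta$-psh functions $\psi$ with $\int\theta_\psi^n=1$;
- $\mathcal D$ is the vector lattice of bounded differences of quasi-psh functions, defined q.e.

Thus $\mathcal D$ contains $C^2(X)$ and $\mathcal P-\mathcal P$. The letter $S$ denotes a product of $n-1$ closed positive $(1,1)$-currents. General references for the following facts are [6, 8, 16].

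(P1) *Products are symmetric, multilinear and local in the plurifine topology. They put no mass on pluripolar sets, and their masses are bounded in terms of the cohomology classes of the factors.* In particular, $dd^cu\wedge S$ is a finite signed measure for any difference $u$ of quasi-psh functions.

(P2) [22, 25] *For $u,v\in\mathcal D$, one has $\int u\,dd^cv\wedge S=\int v\,dd^cu\wedge S$.*

(P3) *For a difference $u$ of quasi-psh functions, $dd^cu^+\wedge S\ge 1_{\{u>0\}}dd^cu\wedge S$.* This is Demailly's inequality for a maximum, extended to unbounded potentials by locality.

(P4) *The class $\mathcal E$ is convex and stable under maxima, and mixed Monge–Ampère measures of its elements have mass $1$. Every nonpluripolar probability measure equals $\theta_\varphi^n$ for some $\varphi\in\mathcal E$, unique up to a constant.*

(P5) [6, 10] *If $\theta_\psi^n\ge F\theta_\varphi^n$ with $F\ge0$, then $\theta_\psi\wedge\theta_\varphi^{n-1}\ge F^{1/n}\theta_\varphi^n$.*

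(P6) [4, 6] *The Monge–Ampère energy $E$ is concave, nondecreasing and $L^1$-upper semicontinuous on the $\theta$-psh functions, with $-\infty\le E(\psi)\le\sup\psi$. It is finite on $\mathcal P$, where*

$$E(\psi)-E(\varphi)=\frac1{n+1}\sum_{i=0}^n\int(\psi-\varphi)\,\theta_\psi^i\wedge\theta_\varphi^{n-i}.$$

*The $\theta$-psh functions with supremum $0$ form a compact subset of $L^p(dV)$ for $1\le p<\infty$.*

(P7) [4, 6, 15] *Let $\rho\in L^r(dV)$, $r>1$, be a probability density. The maximizers of $E(\psi)-\int\psi\rho\,dV$ are exactly the solutions of $\theta_\varphi^n=\rho\,dV$, and they belong to $\mathcal P$. Modulo constants, the solution map from $L^r$ to $\mathcal P$ with the uniform distance is continuous, and bounded on bounded sets.*

(P8) [1, 16] *Given finitely many quasi-psh functions and a pluripolar set, there are open sets $U_j$ containing that set such that the functions are finite and continuous on $X\setminus U_j$. They can be chosen so that there are $\omega$-psh functions $\chi_j$ with $-1\le\chi_j\le0$, $\chi_j=-1$ on $U_j$, and $\chi_j\to0$ q.e.*

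**Definition 1.2.** An *obstacle* is a function $f$ of one of two types:

(a) $f$ is continuous on a nonpluripolar compact set $K$ and equals $+\infty$ outside $K$;

(b) $f\in\mathcal P+C(X)$.

Its *envelope* $P(f)$ is the largest $\theta$-psh function that is $\le f$ q.e. We put $\mathcal F(f)=E(P(f))$.

(P9) [3, 8, 16] *For every obstacle, $P(f)\in\mathcal P$, and $\theta_{P(f)}^n$ is concentrated on the contact set $\{P(f)=f\}$.*

## 2. The linearized energy

**Definition 2.1.** For $u,v\in\mathcal D$, let

$$Q_S(u,v)=-\int u\,dd^cv\wedge S,\qquad Q_S(u)=Q_S(u,u).$$

When $\varphi\in\mathcal E$ is fixed, we write

$$\mu=\theta_\varphi^n,\qquad Lu=dd^cu\wedge\theta_\varphi^{n-1},\qquad Q=Q_{\theta_\varphi^{n-1}}.$$

The form $Q_S$ is symmetric by (P2). For smooth $u$ it is the Dirichlet integral $\int du\wedge d^cu\wedge S$, of the kind studied by Fukushima and Okada [13].

Let $\mathcal W$ be the set of functions $k+c(\psi_1-\psi_2)$ with $k\in\mathcal D$, $c\ge0$ and $\psi_1,\psi_2\in\mathcal E$. It is a vector space because $\mathcal E$ is convex. It is a lattice because the positive part of such a function differs from $c(\max(\psi_1,\psi_2)-\psi_2)$ by an element of $\mathcal D$. For $a<b$, put $u_a^b=\min(\max(u,a),b)$.

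**Proposition 2.2.** *Let $u\in\mathcal D$ with $S$ arbitrary, or let $u\in\mathcal W$ with $S=\theta_\varphi^{n-1}$. Put $m(s)=-\int_{\{u>s\}}dd^cu\wedge S$. Then*

$$0\le m(s)\le\tfrac12\|dd^cu\wedge S\|,\qquad Q_S(u_a^b)=\int_a^bm(s)\,ds.\tag{2.1}$$

*In particular, $Q_S$ is positive semidefinite on $\mathcal D$ and does not increase under truncation.*

*Proof.* The measures $dd^cu\wedge S$ and $dd^c(u-s)^+\wedge S$ have total mass zero, by (P2) and (P4). Together with (P3), this gives the bounds on $m$.

Let $v=u_a^b$ and $a<s<b$. On the plurifine open set $\{v>s\}=\{u>s\}$ we have $v=u-(u-b)^+$. The measure $dd^c(u-b)^+\wedge S$ vanishes on $\{u<b\}$ and has total mass zero, so it gives mass zero to $\{u>s\}$. Hence $-\int_{\{v>s\}}dd^cv\wedge S=m(s)$. Integration in $s$ gives (2.1). $\square$

Let $H$ be the Hilbert space obtained by completing $\mathcal D$, modulo null vectors, for

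$$\|k\|_H^2=Q(k)+\Big(\int k\,d\mu\Big)^2.$$

Both $Q$ and the mean $\int\cdot\,d\mu$ extend to $H$ by continuity.

**Proposition 2.3.** (a) *Suppose that $k_j\in\mathcal D$ are uniformly bounded, $Q(k_j)$ is bounded, and $k_j\to v$ q.e. Then $k_j$ converges weakly in $H$. The limit, again denoted by $v$, has mean $\int v\,d\mu$ and satisfies $Q(v,k)=-\int v\,Lk$ for all $k\in\mathcal D$.*

(b) *For $1<p<\infty$, the space $C^\infty(X)$ is dense in $\mathcal D$ for $\|k\|_H+\|k\|_{L^p(dV)}$.*

*Proof.* Part (a) follows by dominated convergence with respect to $\mu$ and $|Lk|$.

For (b), write $k=k_1-k_2$ with $k_1,k_2$ both $C\omega$-psh. The functions $\max(k_1,-j)-\max(k_2,-j)$ are uniformly bounded and tend to $k$ q.e. A bounded $C\omega$-psh function is in turn a decreasing limit of smooth ones [16]. In both approximations $Q$ stays bounded, by (P1). Hence both converge weakly in $H\times L^p$, and Mazur's lemma applies. $\square$

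For $\varphi,\psi\in\mathcal P$, define

$$J(\psi)=E(\varphi)-E(\psi)+\int(\psi-\varphi)\,d\mu.$$

Telescoping the terms in (P6) gives

$$J(\psi)=\sum_{j=0}^{n-1}\frac{n-j}{n+1}\,Q_{\theta_\psi^j\wedge\theta_\varphi^{n-1-j}}(\psi-\varphi).\tag{2.2}$$

The coefficients add up to $n/2$.

## 3. Differentiation of envelopes

Fix an obstacle $f$ and a direction $g\in C(X)$. Put

$$\varphi=P(f),\quad A=\{\varphi=f\},\quad\varphi_t=P(f+tg),\quad\mu_t=\theta_{\varphi_t}^n,\quad h_t=\frac{\varphi_t-\varphi}t.$$

The operator $P$ is concave, is nondecreasing, and commutes with addition of constants. Thus $h_t\in\mathcal D$, $|h_t|\le\|g\|_\infty$, and $h_t$ increases q.e. to a bounded function $h$ as $t\downarrow0$. By (P9),

$$h_t\le g\ \text{ q.e. on }A,\qquad 0\le f-\varphi=t(h_t-g)\ \ \mu_t\text{-a.e.}\tag{3.1}$$

Let $Q_j^t$ be the form associated with $\theta_{\varphi_t}^j\wedge\theta_\varphi^{n-1-j}$, so that $Q_0^t=Q$. For $k\in\mathcal D$,

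$$\Lambda_t(k):=\frac1t\int k\,d(\mu-\mu_t)=\sum_{j=0}^{n-1}Q_j^t(k,h_t).\tag{3.2}$$

Pointwise convergence of $h_t$ does not by itself allow passage to the limit here, since the currents depend on $t$. The next lemma controls the error. The obvious bound for its left side is $O(1)$.

**Lemma 3.1.** *Let $n\ge2$, let $\beta$ be a closed positive $(1,1)$-current, and put $R_j=\theta_{\varphi_t}^j\wedge\theta_\varphi^{n-2-j}$ for $0\le j\le n-2$. Then*

$$t\,Q_{\beta\wedge R_j}(h_t)\to0\qquad(t\downarrow0).$$

*Proof.* For $\psi=\varphi+u\in\mathcal P$, define

$$E_\beta(\psi)=\sum_{i=0}^{n-1}\frac1{i+1}\binom{n-1}i\int u\,(dd^cu)^i\wedge\theta_\varphi^{n-1-i}\wedge\beta.$$

By (P2), the first two derivatives of $E_\beta$ at $\psi$ along a segment with direction $v$ are

$$\int v\,\theta_\psi^{n-1}\wedge\beta\qquad\text{and}\qquad-(n-1)Q_{\beta\wedge\theta_\psi^{n-2}}(v).$$

Hence $E_\beta$ is nondecreasing, concave, and Lipschitzian for the uniform distance on $\mathcal P$.

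Since $\varphi_t$ is concave in $t$, the function $e(t)=E_\beta(\varphi_t)$ is concave. Also $|e(t)|\le Ct$. Therefore $e(t)/t$ has a finite limit as $t\downarrow0$, and

$$e(t/2)-\tfrac12e(t)=o(t).$$

On the other hand, $\varphi_{t/2}\ge\varphi+\frac t2h_t$, so

$$\begin{aligned}e(t/2)-\tfrac12e(t)&\ge E_\beta(\varphi+\tfrac t2h_t)-\tfrac12E_\beta(\varphi+th_t)\\&=\frac{(n-1)t^2}2\int_0^1\min(s,1-s)\,Q_{\beta\wedge((1-s)\theta_\varphi+s\theta_{\varphi_t})^{n-2}}(h_t)\,ds.\end{aligned}$$

The last integral is a combination of the nonnegative numbers $Q_{\beta\wedge R_j}(h_t)$, with positive coefficients depending only on $n$ and $j$. The lemma follows. $\square$

**Theorem 3.2.** *For every obstacle $f$, every $g\in C(X)$ and every $k\in\mathcal D$,*

$$\lim_{t\downarrow0}\frac1t\int k\,d(\mu_t-\mu)=n\int h\,dd^ck\wedge\theta_\varphi^{n-1}.\tag{3.3}$$

*In particular, the equilibrium measure has the one-sided derivative $n\,dd^c(h\theta_\varphi^{n-1})$ in the sense of distributions. Moreover, for each $j$,*

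$$Q_j^t(k,h_t)\to-\int h\,Lk,\qquad Q_j^t(k)\to Q(k).\tag{3.4}$$

*Proof.* For $j=0$, (3.4) follows from dominated convergence. Write $dd^ck=\beta_1-\beta_2$ with $\beta_1,\beta_2$ closed and positive. Then

$$Q_{j+1}^t(k,h_t)-Q_j^t(k,h_t)=tQ_{\beta_1\wedge R_j}(h_t)-tQ_{\beta_2\wedge R_j}(h_t),$$

which tends to zero by Lemma 3.1. By (P2) and (P1),

$$Q_{j+1}^t(k)-Q_j^t(k)=-t\int h_t\,(dd^ck)^2\wedge R_j=O(t).$$

This proves (3.4) for all $j$, and (3.3) follows from (3.2). $\square$

**Definition 3.3.** The *critical cone* of $f$ is

$$\mathcal T=\Big\{\eta\in\operatorname{cl}_H\{k\in\mathcal D:k\le0\text{ q.e. on }A\}:\int\eta\,d\mu=0\Big\}.$$

This is the analogue of the cone in [12, Example 2.10].

**Theorem 3.4.** *Let $f$ be an obstacle and let $g\in C(X)\cap\mathcal D$, for instance $g\in C^2(X)$. Then $h_t\to h$ strongly in $H$, and $h$ is the unique solution of the problem*

$$\text{minimize }Q(v)\text{ over }v\in g+\mathcal T.\tag{3.5}$$

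*Furthermore, as $t\downarrow0$,*

$$\mathcal F(f+tg)=\mathcal F(f)+t\int g\,d\mu-\frac{nt^2}2Q(h)+o(t^2).\tag{3.6}$$

*Proof. Step 1: weak convergence.* Put $\Sigma_t=\sum_jQ_j^t(h_t)=\Lambda_t(h_t)$. Then

$$\Lambda_t(g)-\Sigma_t=\frac1t\int(g-h_t)\,d\mu+\frac1t\int(h_t-g)\,d\mu_t,\tag{3.7}$$

and both terms on the right are nonnegative by (3.1). By Theorem 3.2, $\Lambda_t(g)$ converges. Hence $\Sigma_t$ is bounded and $\int(g-h_t)\,d\mu=O(t)$. Proposition 2.3 shows that $h_t\to h$ weakly in $H$. Closed convex sets are weakly closed, so $h-g\in\mathcal T$.

For $k\in\mathcal D$ we have $Q_j^t(h_t)\ge2Q_j^t(k,h_t)-Q_j^t(k)$. Use (3.4) and then let $k\to h$ in $H$. Together with (3.3), this gives

$$\liminf_{t\downarrow0}Q_j^t(h_t)\ge Q(h),\qquad\lim_{t\downarrow0}\Lambda_t(k)=nQ(h,k).\tag{3.8}$$

*Step 2: $Q(h,k)=0$ if $k\in\mathcal D$, $k\ge0$ and $k=0$ q.e. on $A$.* We may suppose that $k\le1$. Choose $U_j,\chi_j$ as in (P8), so that on $X\setminus U_j$ the function $k$ is continuous and vanishes on $A$, and $f-\varphi$ is lower semicontinuous and nonnegative. Put

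$$k_j=(k-1/j+\chi_j)^+.$$

This function vanishes outside the compact set $\{k\ge1/j\}\setminus U_j$, on which $f-\varphi$ has a positive lower bound. By (3.1), $\mu_t$ is concentrated on $\{f-\varphi\le2t\|g\|_\infty\}$. Thus $\Lambda_t(k_j)=0$ for small $t$, and $Q(h,k_j)=0$.

The $k_j$ are uniformly bounded and tend to $k$ q.e. Also

$$Q(k_j)^{1/2}\le Q(k)^{1/2}+Q(\chi_j)^{1/2}\le C.$$

So $k_j\to k$ weakly in $H$, and $Q(h,k)=0$.

*Step 3: $Q(h,\eta)\ge0$ for $\eta\in\mathcal T$.* We adapt Mignot's lattice argument [23]. Let $k_i\to\eta$ in $H$, with $k_i\in\mathcal D$ and $k_i\le0$ q.e. on $A$. By Step 2, $Q(h,k_i^+)=0$. Moreover,

$$\int k_i^-\,d\mu=-\int k_i\,d\mu\to0,\qquad Q(k_i^-)\le Q(k_i).$$

A subsequence of $k_i^-$ therefore converges weakly to some $\zeta\in H$, and $Q(h,\eta)=-Q(h,\zeta)$. For fixed $t$,

$$Q(h_t,k_i^-)=\frac1t\int k_i^-\,(\mu-\theta_{\varphi_t}\wedge\theta_\varphi^{n-1})\le\frac1t\int k_i^-\,d\mu.$$

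Let first $i\to\infty$ and then $t\downarrow0$. We obtain $Q(h,\zeta)\le0$, as required.

*Step 4: conclusion.* Step 3 with $\eta=h-g$ gives $Q(h,g)\le Q(h)$. By (3.7) and (3.8),

$$nQ(h)\le\liminf\Sigma_t\le\limsup\Sigma_t\le nQ(h,g)\le nQ(h).$$

Equality holds throughout. Hence $Q(h,h-g)=0$, which together with Step 3 is the optimality condition for (3.5). The minimizer is unique because $Q^{1/2}$ is the norm on the elements of mean zero.

It also follows that $Q_j^t(h_t)\to Q(h)$ for every $j$. For $j=0$ this gives strong convergence. Finally, the left side of (3.7) tends to zero, so $\int(g-h_t)\,d\mu=o(t)$. Substitute these limits and (2.2) in

$$E(\varphi_t)-E(\varphi)=t\int h_t\,d\mu-J(\varphi_t).$$

This gives (3.6). $\square$

**Corollary 3.5.** *The second-order coefficients in (3.6) for $g$ and $-g$ agree for all smooth $g$ if and only if $\mathcal T$ is a linear space.*

*Proof.* If $g$ has mean zero, then $Q(h)=\operatorname{dist}_H(-g,\mathcal T)^2$. By Proposition 2.3(b), the coefficients always agree exactly when $\mathcal T=-\mathcal T$. $\square$

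The condition can fail. Take $X=\mathbf P^1$, $\theta=\frac12dd^c\log(1+|z|^2)$, and $f=-\frac12\log(1+|z|^2)$ on the closed unit disc. Then $A$ is the disc and $\mu$ is carried by the circle. A nonzero smooth $g\ge0$ supported in the open disc satisfies $-g\in\mathcal T$ and $g\notin\mathcal T$.

**Example 3.6.** Let $X=\mathbf P^n$, $n\ge2$, with $\theta$ given by the same formula, and let $f=0$ on the unit sphere of $\mathbf C^n$. Then $\mu$ is normalized surface measure. With $\tau=\log|z|$,

$$\theta_\varphi^{n-1}=1_{\{\tau>0\}}(dd^c\tau)^{n-1}+\delta_0(\tau)\,d\tau\wedge d^c\tau\wedge(dd^c\tau)^{n-2}.$$

The first term contributes to $Q$ the average of the exterior Dirichlet integrals on complex lines through $0$. The second contributes $\frac1{2(n-1)}\int|\nabla_bk|^2d\mu$, where $\nabla_b$ is the gradient along the complex tangent space.

Let $g$ agree on the sphere with the real part of a harmonic polynomial $Y$ of bidegree $(a,b)$. Let $v$ be smooth on $X$ and equal to $\operatorname{Re}Y/|z|^{2\max(a,b)}$ for $|z|\ge1$. Then $v$ is harmonic on the exterior part of each line, and $Y$ has eigenvalue $4ab+2(n-1)(a+b)$ for the sub-Laplacian. Therefore

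$$Lv=-\lambda g\mu,\qquad\lambda=2\max(a,b)+\frac{2ab}{n-1}.$$

It follows that $Q(v,\eta)=0$ on $\mathcal T$. Since $v-g\in\mathcal T$, the function $v$ solves (3.5). The second derivative of $\mathcal F$ in the direction $g$ is $-n\lambda\int g^2d\mu$.

## 4. Second-order epi-derivatives

Let $1<p<\infty$ and $1/p+1/p'=1$. In this section $L^p$ and "a.e." refer to $dV$. Define

$$\Phi(f)=\inf\{-E(\psi):\psi\text{ is }\theta\text{-psh},\ \psi\le f\text{ a.e.}\},\qquad f\in L^p.$$

An upper bound on $\int\psi\,dV$ and a lower bound on $E(\psi)$ confine $\psi$ to a compact set, by (P6). Thus $\Phi$ is closed, proper and convex, and the infimum is attained when it is finite.

The conjugate $\Phi^*(-\rho)$ is $+\infty$ unless $\rho\in L^{p'}$ is a probability density. In that case it is the *pluricomplex energy* [4],

$$\Phi^*(-\rho)=\sup_\psi\Big\{E(\psi)-\int\psi\rho\,dV\Big\}.$$

By (P7) and the equality case of Fenchel's inequality, $-\rho\in\partial\Phi(f)$ if and only if there is $\varphi\in\mathcal P$ with

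$$\theta_\varphi^n=\rho\,dV,\qquad\varphi\le f\text{ a.e.},\qquad\varphi=f\text{ a.e. on }\{\rho>0\}.\tag{4.1}$$

Then $\Phi(f)=-E(\varphi)$.

Fix such $f,\rho,\varphi$ and put $A=\{\varphi=f\}$. Let $\Psi$ be the lower semicontinuous hull in $L^p$ of

$$g\mapsto\inf\{nQ(k):k\in C^\infty(X),\ k\le g\text{ a.e. on }A,\ k=g\text{ a.e. on }\{\rho>0\}\}.\tag{4.2}$$

The hull is unchanged if $k$ is allowed to range over $\mathcal D$. Indeed, approximate $k$ by smooth $k_i$ as in Proposition 2.3(b), and replace $g$ by $g+k_i-k$.

**Lemma 4.1.** *Along a sequence $t\downarrow0$, let $\psi_t=\varphi+tv_t\in\mathcal P$, with $J(\psi_t)=O(t^2)$ and $v_t\to v$ weakly in $H$. Then*

$$\liminf\frac2{t^2}J(\psi_t)\ge nQ(v).$$

*Proof.* Fix $\chi\in\mathcal P$ and put $w=\chi-\varphi$, $u_t=tv_t$. We first show that

$$Q_S(u_t)\to0\quad\text{for every product }S\text{ of the currents }\theta_\varphi,\ \theta_{\psi_t},\ \theta_\chi.\tag{4.3}$$

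Following Błocki [5], we use induction on the number of factors $\theta_\chi$. If there are none, (4.3) follows from (2.2). For a product $R$ of $n-2$ such currents,

$$Q_{\theta_\chi\wedge R}(u_t)=Q_{\theta_\varphi\wedge R}(u_t)+Q_{\theta_{\psi_t}\wedge R}(u_t,w)-Q_{\theta_\varphi\wedge R}(u_t,w).$$

All the forms are at most $2\|w\|_\infty$ at $w$. The Cauchy–Schwarz inequality gives the induction step.

Now let $k=\lambda w$ with $\lambda>0$. For small $t$ we have $\varphi+tk\in\mathcal P$. The concavity of $E$ gives

$$J(\psi_t)\ge J(\varphi+tk)-t\int(v_t-k)\,(\theta_{\varphi+tk}^n-\theta_\varphi^n).$$

By (2.2), the right side equals

$$\frac{nt^2}2Q(k)+nt^2Q(v_t-k,k)-\sum_{i=2}^n\binom ni t^i\int u_t\,(dd^ck)^i\wedge\theta_\varphi^{n-i}+O(t^3).$$

Each integral in the sum is a fixed linear combination of terms $Q_S(u_t,w)$, and so tends to zero by (4.3). Thus

$$\liminf\frac2{t^2}J(\psi_t)\ge2nQ(v,k)-nQ(k)$$

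for every $k$ in the convex cone $\mathbf R_+(\mathcal P-\varphi)$. This cone contains the $v_t$, so its closure contains $v$. Let $k\to v$. $\square$

**Theorem 4.2.** *The function $\Phi$ is essentially twice epi-differentiable on $L^p$, and $\Phi''_{f,-\rho}=\Psi$.*

*Proof.* For $\psi=\varphi+tv\in\mathcal P$,

$$\frac2{t^2}\Big\{E(\varphi)-E(\psi)+t\int g\,d\mu\Big\}=\frac2{t^2}J(\psi)+\frac2t\int(g-v)\,d\mu.\tag{4.4}$$

We verify (1.1) first. Suppose that $g_t\to g$ weakly and $\Delta_t(g_t)\to\ell<\infty$. Let $\tilde\psi_t$ attain $\Phi(f+tg_t)$. Choose $m_t$ so large that $\psi_t=\max(\tilde\psi_t,\varphi-m_t)\in\mathcal P$ satisfies $\|\psi_t-\tilde\psi_t\|_p\le t^3$. Add $(\psi_t-\tilde\psi_t)/t$ to $g_t$, which does not change the weak limit. Writing $\psi_t=\varphi+tv_t$, we then have $v_t\le g_t$ a.e. on $A$, and

$$\frac2{t^2}J(\psi_t)+\frac2t\int(g_t-v_t)\,d\mu\le\ell+o(1).$$

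Both terms are nonnegative. Hence $v_t$ is bounded in $H$, and a subsequence converges weakly to some $v$. By Lemma 4.1, $nQ(v)\le\ell$.

Mazur's lemma provides convex combinations $(k_i,\gamma_i)$ of tails of $(v_t,g_t)$ that converge strongly to $(v,g)$ in $H\times L^p$. They satisfy $k_i\le\gamma_i$ a.e. on $A$ and $\int(\gamma_i-k_i)\,d\mu\to0$. After passing to a subsequence, $\gamma_i\to g$ a.e., and $k_i\to g$ a.e. on $\{\rho>0\}$.

For $M>0$, let $\gamma_i^M$ equal $\max(k_i,-M)$ on $\{\rho>0\}$ and $\max(\gamma_i,-M)$ elsewhere. It lies between $-M$ and $\max(\gamma_i,-M)$, so it tends to $\max(g,-M)$ in $L^p$. Moreover,

$$\Psi(\gamma_i^M)\le nQ(\max(k_i,-M))\le nQ(k_i).$$

Letting $i\to\infty$ and then $M\to\infty$ gives $\Psi(g)\le nQ(v)\le\ell$.

We turn to (1.2). The strong upper epi-limit of the $\Delta_t$ is lower semicontinuous. It is therefore enough to bound it at $g$ by $nQ(k)$ whenever $k$ is admissible in (4.2).

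Apply §3 to the obstacle $\varphi$, of type (b), and the direction $k$. The functions

$$k_s=\frac{P(\varphi+sk)-\varphi}s$$

are uniformly bounded, satisfy $k_s\le k$ q.e., and increase $\mu$-a.e. to $k$ as $s\downarrow0$. By Theorem 3.4, $\lim Q(k_s)\le Q(k)$.

Let $g_s$ equal $k_s$ on $\{\rho>0\}$ and $g$ elsewhere. Then $g_s\to g$ in $L^p$. For $0<t<s$, put

$$g_{s,t}=\max\{g_s,\ k_s-(f-\varphi)/t\}.$$

This function equals $g_s$ a.e. on $A$ and tends to $g_s$ in $L^p$ as $t\downarrow0$. Also $\varphi+tk_s\in\mathcal P$ and $\varphi+tk_s\le f+tg_{s,t}$ a.e. By (4.4) and (2.2),

$$\Delta_t(g_{s,t})\le\frac2{t^2}J(\varphi+tk_s)\to nQ(k_s).$$

Now let $s\downarrow0$ and use lower semicontinuity once more. $\square$

**Corollary 4.3.** *The pluricomplex energy is essentially twice epi-differentiable on $L^{p'}$. If $\xi=0$ a.e. outside $A$ and $\xi\ge0$ a.e. on $\{\rho=0\}$, then*

$$(\Phi^*)''_{-\rho,f}(-\xi)=\sup_{k\in C^\infty(X)}\Big\{2\int k\xi\,dV-n\int dk\wedge d^ck\wedge\theta_\varphi^{n-1}\Big\}.$$

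*For all other $\xi\in L^{p'}$ the value is $+\infty$.*

*Proof.* Apply [12, Theorem 2.5] and compute the conjugate of one half of (4.2). $\square$

**Corollary 4.4.** *For each $f\in L^2$, the equation $\theta_\varphi^n=(\varphi-f)^+dV$ has a unique solution in $\mathcal E$. The map $f\mapsto(\varphi-f)^+$ has one-sided derivatives in the norm of $L^2$, at every point and in every direction.*

*Proof.* Take $p=2$. The proximal point of $f$ is $f+\rho$ exactly when $-\rho\in\partial\Phi(f+\rho)$. By (4.1), this means that $\theta_\varphi^n=\rho\,dV$ and $\rho=(\varphi-f)^+$ for some $\varphi\in\mathcal P$. Existence and uniqueness follow, using (P4) and (P7). Differentiability follows from [12, Theorem 4.3]. $\square$

## 5. The Monge–Ampère equation

Let $\mu$ now be any nonpluripolar probability measure. Let $\varphi\in\mathcal E$ solve $\theta_\varphi^n=\mu$, with $\sup\varphi=0$. Its energy may be infinite. Put

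$$\varepsilon(M)=\sup\{\mu(\psi\le-M):\psi\text{ is }\theta\text{-psh},\ \sup\psi=0\}.$$

Then $\varepsilon(M)\to0$ as $M\to\infty$. Otherwise there would be normalized $\psi_j$ with $\mu(\psi_j\le-4^j)\ge\delta>0$, and the $\theta$-psh function $\sum_{j\ge1}2^{-j}\psi_j$ would equal $-\infty$ on a set of measure at least $\delta$.

With $c_n=2^{1/n}-1$, define

$$\kappa(r)=\frac4{c_n}\inf_{M>0}\{\sqrt{Mr}+2\varepsilon(M)\}.$$

This function is nondecreasing and upper semicontinuous, and it tends to zero with $r$.

Let $L^0(\mu)/\mathbf R$ be the complete metrizable space of measurable functions modulo constants, with convergence in measure. For $a>0$, put

$$N_a(u)=(\mu\otimes\mu)\{(x,y):|u(x)-u(y)|>2a\}.$$

Each $N_a$ is lower semicontinuous on this space, and $u_j\to0$ if and only if $N_a(u_j)\to0$ for all $a$.

The next proof uses an auxiliary Monge–Ampère equation together with (P5). This device occurs in the stability and uniqueness proofs of [11, 20] and in the Sobolev inequalities of [17].

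**Lemma 5.1.** *For every $u\in\mathcal W$ and $a>0$, one has $N_a(u)\le\kappa(\|Lu\|/a)$.*

*Proof.* First let $w\in\mathcal D$ with $0\le w\le1$, and suppose that $B=\{w>0\}$ has measure at most $1/2$. Choose a probability density $F$ with respect to $\mu$ such that $F=2$ on $B$ and $F\le2$ everywhere. Solve $\theta_\psi^n=F\mu$ with $\sup\psi=0$, and put $v=\psi-\varphi$. By (P4) and (P5),

$$\|Lv\|\le2,\qquad Lv\ge-\mu,\qquad Lv\ge c_n\mu\ \text{ on }B.\tag{5.1}$$

The sets $\{v\le-M\}$ and $\{v>M\}$ each have measure at most $\varepsilon(M)$. By (P3),

$$\int w\,L(v+M)^+\ge c_n\int w\,d\mu-\varepsilon(M).$$

The measure $L(v-M)^+$ has total mass zero and is at least $-1_{\{v>M\}}\mu$. Its positive part therefore has mass at most $\varepsilon(M)$.

Now $v_{-M}^M=(v+M)^+-(v-M)^+-M$, and $Q(v_{-M}^M)\le2M$ by (2.1). Consequently

$$c_n\int w\,d\mu-2\varepsilon(M)\le-Q(w,v_{-M}^M)\le\sqrt{2MQ(w)}.\tag{5.2}$$

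Let $c$ be a median of $u$ and take $w=(u_c^{c+a}-c)/a$. By (2.1), $Q(w)\le\|Lu\|/(2a)$. Hence

$$c_n\,\mu(u\ge c+a)\le\sqrt{M\|Lu\|/a}+2\varepsilon(M).$$

The same estimate holds for $\mu(u\le c-a)$. Since $N_a(u)\le2\mu(|u-c|\ge a)$, the lemma follows. $\square$

**Lemma 5.2.** *Let $\varphi'\in\mathcal E$, and let $\mu'=\theta_{\varphi'}^n=(1+\gamma)\mu+\sigma$ be the Lebesgue decomposition with respect to $\mu$. Then*

$$\|nL(\varphi'-\varphi)-(\mu'-\mu)\|\le2n\int\min(|\gamma|,\gamma^2)\,d\mu+2\sigma(X).\tag{5.3}$$

*Proof.* By (P5), the measure

$$m=\theta_{\varphi'}\wedge\theta_\varphi^{n-1}-(1+\gamma)^{1/n}\mu$$

is positive. Put $b(x)=x-n((1+x)^{1/n}-1)$ for $x\ge-1$. Then $b\ge0$, and

$$nL(\varphi'-\varphi)-(\mu'-\mu)=nm-(b(\gamma)\mu+\sigma).$$

The left side has total mass zero by (P4). The two positive measures on the right thus have equal masses, and the norm is at most $2\int b(\gamma)\,d\mu+2\sigma(X)$.

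Since $b''$ is nonincreasing, so is $b(x)/x^2$, whose value at $-1$ is $n-1$. Also $b(x)\le x$ for $x\ge0$. Hence $b(x)\le n\min(|x|,x^2)$. $\square$

Write $L_0^1(\mu)$ for the integrable functions of mean zero.

**Theorem 5.3.** *Let $\mu$ be a nonpluripolar probability measure. There is a continuous linear operator $G:L_0^1(\mu)\to L^0(\mu)/\mathbf R$ with the following properties.*

(a) *The function $Gg$ solves $n\,dd^ch\wedge\theta_\varphi^{n-1}=g\mu$ in this sense: there are $u_j\in\mathcal W$ with $\|nLu_j-g\mu\|\to0$, and every such sequence converges to $Gg$.*

(b) *Let $\varphi_t\in\mathcal E$ and $\mu_t=\theta_{\varphi_t}^n$. If $(\mu_t-\mu)/t\to g\mu$ in total variation as $t\to0$, from one side or both, then*

$$\frac{\varphi_t-\varphi}t\to Gg\quad\text{in }L^0(\mu)/\mathbf R.$$

(c) *If $\varphi'\in\mathcal E$ and $\theta_{\varphi'}^n=(1+g)\mu$ with $g\in L^2(\mu)$, then for all $a>0$,*

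$$N_a(\varphi'-\varphi-Gg)\le\kappa\big(2\|g\|_{L^2(\mu)}^2/a\big).$$

*Proof.* For a path as in (b), write $\mu_t=(1+tg_t)\mu+\sigma_t$ with $\sigma_t$ singular. Then $g_t\to g$ in $L^1(\mu)$ and $\sigma_t(X)=o(t)$. Consequently $\int\min(|g_t|,|t|g_t^2)\,d\mu\to0$, and Lemma 5.2 gives

$$\Big\|nL\frac{\varphi_t-\varphi}t-g\mu\Big\|\to0.\tag{5.4}$$

Every $g\in L_0^1(\mu)$ arises from such a path. To construct one, truncate $g$ at $\pm|t|^{-1/2}$, subtract the mean to obtain $g_t$, and apply (P4) to $(1+tg_t)\mu$. Thus sequences as in (a) exist.

By Lemma 5.1, each such sequence is Cauchy in $L^0(\mu)/\mathbf R$, and any two have the same limit. Define $Gg$ to be that limit. The operator $G$ is linear because $L$ is. It is continuous because

$$N_a(Gg)\le\kappa\big(\|g\|_{L^1(\mu)}/(na)\big).$$

This proves (a), and (b) follows from (5.4).

For (c), Lemma 5.2 gives $\|L(\varphi'-\varphi-u_j)\|\le2\|g\|_{L^2(\mu)}^2+o(1)$. Apply Lemma 5.1 and let $j\to\infty$. $\square$

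For densities in $L^r$ and bounded directions, $Gg$ is the usual variational solution and the convergence is stronger.

**Proposition 5.4.** *Let $\mu=\rho\,dV$ with $\rho\in L^r$, $r>1$, and let $g\in L^1_0(\mu)$ be bounded. Solve $\theta_{\varphi_t}^n=(1+tg)\mu$ with $\int(\varphi_t-\varphi)\,d\mu=0$. Then $(\varphi_t-\varphi)/t$ converges strongly in $H$ and in $L^1(\mu)$. Its limit $h$ satisfies $nQ(h,k)=-\int gk\,d\mu$ for all $k\in\mathcal D$.*

*Proof.* By (P7), the functions $v$ in (5.1) are uniformly bounded. Hence

$$c_n\int w\,d\mu\le-Q(w,v)\le CQ(w)^{1/2}$$

for every nonnegative $w\in\mathcal D$ with $\mu(w>0)\le1/2$. Applying this on both sides of a median gives $\|k\|_{L^1(\mu)}\le C\|k\|_H$ on $\mathcal D$.

Put $h_t=(\varphi_t-\varphi)/t\in\mathcal D$. By (5.3), $\|nLh_t-g\mu\|=O(t)$. By (P7), $\|th_t\|_\infty\to0$. Therefore

$$nQ(h_t)=-\int gh_t\,d\mu+o(1),\qquad nQ(h_t,k)\to-\int gk\,d\mu\quad(k\in\mathcal D).$$

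The first relation shows that $h_t$ is bounded in $H$. The second identifies its weak limit $h$. The first then gives $Q(h_t)\to Q(h)$, so the convergence is strong. $\square$

**Example 5.5.** In Theorem 5.3(b), convergence in $\mu$-measure cannot be replaced by convergence in $dV$-measure. The quadratic order in (c) cannot be improved.

Take $X=\mathbf P^1\times\mathbf P^1$ with the product Fubini–Study class. Up to a constant factor, torus-invariant elements of $\mathcal P$ correspond to convex functions $u$ of $y=(\log|z_1|,\log|z_2|)$ with $u-|y_1|-|y_2|$ bounded. The complex Monge–Ampère measure corresponds to the normalized real one.

For $|s|<1$, let $u_s$ be the conjugate of the function

$$x\mapsto\max\{|x_1+x_2|+s,\ |x_1-x_2|-s\}$$

restricted to $[-1,1]^2$. Computing the areas of the four regions where this function is affine shows that the measure of $u_s$ is $(1+ty_1y_2)\mu$. Here $\mu$ is uniform on the points $(\pm1,\pm1)$, and $t=2s-s|s|$. At these points

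$$u_s=-sy_1y_2,\qquad s=\tfrac12t+\tfrac18t|t|+O(|t|^3).$$

Thus the remainder is exactly of order $t^2$, and there is no second derivative at $t=0$.

On the square $[-1,1]^2$ we have $u_0=0$ and, for $s>0$,

$$u_s(y)=s(|y_1-y_2|-1),\qquad u_{-s}(y)=s(|y_1+y_2|-1).$$

The right and left derivatives therefore differ by a nonconstant function on an open set.
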